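\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DE}{\mathrm{DE}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Exchangeable Bayesian shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Shrinkage priors for sparse normal means are usually analyzed one family at a time, and mostly through conditional independence of the coordinates. We treat all priors that are invariant under permutations and sign changes. Our main result is that the null observations act on every such prior as one deterministic penalty, the value of an entropic optimal transport problem. The approximation is non-asymptotic, has leading constant one, and holds simultaneously for all parameter values, at every scale above $\log n$. It gives matching upper and lower bounds on posterior probabilities, also for priors chosen from the data. Among priors with optimal concentration around a sparse vector, we obtain an explicit necessary and sufficient condition for minimax contraction with an exponentially small remainder. We also answer a question of Bhattacharya, Pati, Pillai and Dunson by finding the best rate available to a point mass mixture prior whose hyperprior does not depend on the dimension. With a Laplace slab, no such hyperprior is minimax.

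\section{Introduction}

A shrinkage prior for a high-dimensional vector is commonly designed through the distribution of a single coordinate, which should have a peak at zero and heavy tails. Bhattacharya, Pati, Pillai and Dunson \cite{bppd12} argued that one must look at the joint distribution instead. They proposed to evaluate a prior by the mass it gives to balls around sparse vectors, used this to criticize the Bayesian lasso (see also \cite{bdpp16}), and introduced kernel-Dirichlet priors, whose local scales are dependent. Behind their program lies a general question. Given the joint distribution of a shrinkage prior, how does one read off where its posterior will concentrate?

Much has since been learned about particular families. Minimax or nearly minimax contraction is known for point mass mixtures \cite{cv12}, the horseshoe \cite{pkv14,psv17}, large classes of product priors \cite{pss16,song20}, and the Dirichlet--Laplace prior with the gamma hyperprior that makes its coordinates independent \cite{bppd15}. These analyses depend on the structure of the family. The general theory offers sufficient conditions based on prior mass and tests \cite{ggv00,kleijn}, and a necessary condition based on ratios of prior masses \cite{cv12}. In the sparse setting the two are far apart, because a prior can place mass on long vectors that the data are unable to reject.

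In this article we consider every prior that is invariant under permutations and sign changes. The class contains the families above, all global-local and kernel-Dirichlet priors, and priors that are not mixtures of product measures at all. We show that the likelihood of the null coordinates can be replaced by $e^{-\cD(\theta)}$ for an explicit function $\cD$, which depends on neither the data nor the prior. The error in the exponent is of order $\sqrt{\cD\log n}+\log n$, uniformly over the whole parameter space. Upper and lower bounds for the posterior thereby become the same calculation with the prior.

We draw three consequences. First, we identify the condition that must be added to the prior concentration criterion of \cite{bppd12} to characterize exponentially fast contraction at the minimax rate. Second, we settle the question raised in a footnote of \cite{bppd12}, and again in \cite{bdpp16}, of whether the hyperprior in a point mass mixture has to depend on $n$. Third, we prove minimax contraction for Dirichlet--Laplace priors with dependent coordinates and signals of any size.

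Mathematically, the main result is an estimate for a random permanent. Matrix scaling approximates an $n\times n$ permanent within a factor $e^n$ \cite{lsw00}, and entropic transport gives the limit at exponential scale $n$ for a fixed continuous kernel \cite{muk16}. Finer asymptotics are available for matrices with moderate entries \cite{mcc14}, and the link between entropic transport and deconvolution appears in \cite{rw18}. The closest statistical work is \cite{hnw24}, which compares a permutation mixture with its own i.i.d.\ counterpart; its Gaussian bounds depend on the range of the means. Sparse problems call for errors as small as $\log n$, unbounded means, and uniformity over the means. To our knowledge no earlier estimate has these properties. Our proof uses three classical tools: the cycle description of convex minorants \cite{spitzer56,steele02}, which was applied to uniform order statistics in \cite{gp83}; the count of parking functions \cite{kw66}; and Ehrhard's inequality \cite{ehr83}, whose use for deviations of convex functions we take from \cite{pv18}.

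\section{Preliminaries}

We observe
\begin{equation}\label{eq:model}
y_j=\theta_{0j}+\epsilon_j,\qquad \epsilon_j\stackrel{\rm i.i.d.}{\sim}\mathrm N(0,1),\qquad 1\le j\le n,
\end{equation}
where $\theta_0$ belongs to the set $l_0[q;n]$ of vectors with at most $q$ non-zero entries, $1\le q<n$. In asymptotic statements $q=q_n=o(n)$. The minimax rate is then $s_n$, where $s_n^2=q\log(n/q)$, and $s_n^2\ge\log n$ for large $n$. A posterior \emph{contracts at rate} $r_n$ if $\bbE_{\theta_0}\Pi(\norm{\theta-\theta_0}>Mr_n\mid y)\to0$ for some constant $M$. The norm is Euclidean.

A measure on $\bbR^m$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. For $v\in\bbR^m$, let $v_1^*\ge\dots\ge v_m^*$ be the ordered absolute values. Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$. The law of $|a+Z|$ is denoted $\gamma_a$, and its density with respect to $\gamma_0$ is
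\[
L_a(x)=e^{-a^2/2}\cosh(ax)\le e^{x^2/2}.
\]
If $a\ge b\ge0$, then $L_a/L_b$ is nondecreasing on $[0,\infty)$. We write $\DE(T)$ for the Laplace law with density $(2T)^{-1}e^{-|x|/T}$.

The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$, $\asymp$ denote inequalities up to such constants. They are universal in Theorems \ref{thm:main} and \ref{thm:post} and in Proposition \ref{prop:closed}. We shall use the variational inequality
\begin{equation}\label{eq:dv}
\int f\,d\rho\le \KL(\rho,\nu)+\log\int e^f\,d\nu .
\end{equation}

\section{Concentration properties of symmetric priors}\label{sec:main}

\subsection{Motivation}

Fix a set $S$ of size $q$ containing the support of $\theta_0$, and let $m=n-q$. The vector $z=y_{S^c}$ is pure noise. For a symmetric probability measure $\mu$ on $\bbR^m$, define
\[
\ell_\mu(z)=\int e^{\langle v,z\rangle-\norm v^2/2}\,\mu(dv),\qquad \cK(\mu)=-\bbE\log\ell_\mu(z)\in[0,\infty).
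\]
When $\mu$ is uniform on the signed permutations of a vector $v$, we write $\cK(v)$ and
\[
\ell_v(z)=\frac1{m!}\sum_{\sigma}\prod_{j=1}^mL_{v_j}(z_{\sigma(j)}),
\]
where the sum is over permutations.

Call a Borel set $A\subset\bbR^n$ \emph{invariant} if it is preserved by permutations and sign changes of the coordinates in $S^c$. Balls around $\theta_0$ in any $\ell_p$ norm are invariant, as are their complements. For a symmetric prior $\Pi$ and an invariant $A$, averaging over these transformations gives
\begin{equation}\label{eq:bayes}
\Pi(A\mid y)=\frac{\int_A e^{-\norm{y_S-\theta_S}^2/2}\,\ell_{\theta_{S^c}}(z)\,\Pi(d\theta)}{\int e^{-\norm{y_S-\theta_S}^2/2}\,\ell_{\theta_{S^c}}(z)\,\Pi(d\theta)} .
\end{equation}
Arguments based on the prior mass of balls use only that $\ell_v\ge e^{-\norm v^2/2}$ and $\bbE\ell_v=1$. We determine where between these extremes $\ell_v$ lies.

\subsection{The likelihood of the null coordinates}

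For $v\in\bbR^m$, let
\begin{equation}\label{eq:D}
\cD(v)=\max_{w}\Big\{\sum_{j=1}^m\log(mw_j)-m\,\bbE\log\sum_{j=1}^mw_jL_{v_j}(Z)\Big\},
\end{equation}
where $w$ ranges over positive weights summing to one. This is the dual of an entropic transport problem: $\cD(v)$ is the least value of $\sum_j\KL(\rho_j,\gamma_{v_j})$ over laws $\rho_1,\dots,\rho_m$ whose average is $\gamma_0$. It measures the cost of making noisy observations of $v$ look like pure noise.

\begin{theorem}\label{thm:main}
Let $z\sim\mathrm N_m(0,\mathrm I_m)$ and $t\ge\log(m+1)$. With probability at least $1-e^{-t}$, simultaneously for all symmetric probability measures $\mu$ and all $v\in\bbR^m$,
\begin{align}
|\log\ell_\mu(z)+\cK(\mu)|&\le C\big\{\sqrt{t\,\cK(\mu)}+t\big\},\label{eq:mainK}\\
|\log\ell_v(z)+\cD(v)|&\le C\big\{\sqrt{t\,\cD(v)}+t\big\}.\label{eq:mainD}
\end{align}
\end{theorem}

In particular, $\log\ell_v=-\{1+o(1)\}\cD(v)$ wherever $\cD(v)\gg\log m$. Nothing is assumed about the size or the sparsity of $v$. When constant factors do not matter, $\cD$ has a closed form.

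\begin{proposition}\label{prop:closed}
Let $\bar L_v=m^{-1}\sum_jL_{v_j}$, $h^2(v)=\bbE\{\bar L_v(Z)^{1/2}-1\}^2$, $\xi_j=\sqrt{2\log(2m/j)}$ and
\[
D_0(v)=m\,h^2(v)+\sum_{j=1}^m(v_j^*-\xi_j)_+^2 .
\]
Then $D_0(v)/3\le\cD(v)\le C\{D_0(v)+\log(m+1)\}$. Also, $\cD(v)\le\norm v^2/2$.
\end{proposition}

The first term of $D_0$ is the squared Hellinger distance that governs the detection of sparse mixtures \cite{cw14}. The second charges entries that exceed the noise at their rank.

For an example, let all $|v_j|$ equal $b$. Then $\cD(v)=-m\bbE\log L_b(Z)\sim mb^4/4$ as $b\to0$, so a vector of squared length $\sqrt m$ incurs only a bounded penalty. Here $\log\ell_v$ is a sum of i.i.d.\ terms with total variance about $2\cD(v)$. A term of order $\sqrt{\cD(v)}$ in \eqref{eq:mainD} is therefore unavoidable.

\subsection{Posterior upper and lower bounds in normal means}

Define the \emph{penalized prior} $\Pi^*$ and a finite number $\Delta\ge0$ by
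\[
\Pi^*(d\theta)\propto\exp\big\{-\tfrac12\norm{y_S-\theta_S}^2-\cD(\theta_{S^c})\big\}\,\Pi(d\theta),\qquad
\Delta=\log\int e^{\cD(\theta_{S^c})/2}\,\Pi^*(d\theta).
\]
Neither involves the $n-q$ null observations.

\begin{theorem}\label{thm:post}
Let $\theta_0\in l_0[q;n]$ and $t\ge\log n$. With probability at least $1-e^{-t}$, for all symmetric priors $\Pi$ and all invariant sets $A$ with $\Pi(A)>0$,
\[
\Big|\log\frac{\Pi(A\mid y)}{\Pi^*(A)}\Big|\le C\sqrt{t\,\{t+\Delta-\log\Pi^*(A)\}} .
\]
\end{theorem}

The exceptional event does not depend on the prior. The theorem thus covers empirical Bayes posteriors, with any number of hyperparameters and any rule for choosing them.

\begin{corollary}\label{cor:crit}
Consider any sequences of symmetric priors, vectors $\theta_0\in l_0[q_n;n]$ and radii $r_n$. Let $A_n=\{\norm{\theta-\theta_0}>r_n\}$ and $\omega_n=\sqrt{(\Delta+\log n)\log n}$. For a universal constant $C_1$:
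\begin{enumerate}
\item[(i)] If $\Pi^*(A_n)\le e^{-C_1\omega_n}$ with probability tending to one, then $\bbE_{\theta_0}\Pi(A_n\mid y)\to0$.
\item[(ii)] If $\bbE_{\theta_0}\Pi(A_n\mid y)\to0$, then $\Pi^*(A_n^c)>e^{-C_1\omega_n}$ with probability tending to one.
\item[(iii)] Let $\Pi(A_n)>0$. In probability, $\omega_n^{-1}\log\Pi(A_n\mid y)\to-\infty$ if and only if $\omega_n^{-1}\log\Pi^*(A_n)\to-\infty$. In that case the ratio of the two logarithms tends to one.
\end{enumerate}
\end{corollary}

\begin{remark}
The corollary decides whether the posterior concentrates on the ball except in a near tie, where $\Pi^*$ gives mass above $e^{-C_1\omega_n}$ to both the ball and its complement. We do not resolve near ties. By the example above, fluctuations of the null observations can decide them, so some exception of this kind is needed.
\end{remark}

\subsection{What must be added to prior concentration}

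Following \cite{bppd12}, suppose that the prior is well concentrated around the truth, in the sense that for a constant $C_0$,
\begin{equation}\label{eq:conc}
\Pi(\norm{\theta-\theta_0}\le C_0s_n)\ge e^{-C_0s_n^2}.
\end{equation}
At this scale we have an exact equivalence involving prior probabilities alone. Put
\[
R(\theta)=\norm{\theta_S-\theta_{0S}}^2+D_0(\theta_{S^c}).
\]

\begin{theorem}\label{thm:iff}
For any sequences of symmetric priors and vectors $\theta_0\in l_0[q_n;n]$ satisfying \eqref{eq:conc}, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $K>0$ there is $M$ such that, for all large $n$,
\[
\Pi\big(\norm{\theta-\theta_0}>Ms_n,\ R(\theta)\le Ks_n^2\big)\le e^{-Ks_n^2}.
\]
\item[(b)] For every $K>0$ there is $M$ such that $\Pi(\norm{\theta-\theta_0}>Ms_n\mid y)\le e^{-Ks_n^2}$ with probability tending to one.
\item[(c)] The posterior contracts at rate $s_n$ under every sequence of priors $\Pi'$ with $\sup_\theta|\log(d\Pi'/d\Pi)|=O(s_n^2)$.
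\end{enumerate}
\end{theorem}

Condition (a) limits the prior mass of vectors that are far from the truth but hidden in the noise. By (c), under \eqref{eq:conc} it is the weakest sufficient condition that uses prior probabilities only up to factors $e^{O(s_n^2)}$. A prior may fail (a) and still contract at rate $s_n$ with a larger remainder. For such priors one uses the finer bounds above, as in the next section.

\section{Two classes of shrinkage priors}\label{sec:app}

\subsection{Point mass mixtures with a fixed hyperprior}

Consider
\begin{equation}\label{eq:ss}
\theta_j\mid\pi\stackrel{\rm i.i.d.}{\sim}(1-\pi)\delta_0+\pi g,\qquad\pi\sim H,
\end{equation}
where $g$ is a fixed positive even density and $\log g$ is Lipschitz. With a Laplace slab and $H=\mathrm{Beta}(1,n+1)$, the posterior contracts at rate $s_n$ \cite{cv12}. The question in \cite{bppd12,bdpp16} is whether the dependence of $H$ on $n$ can be removed. Let
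\[
\bar G(x)=\int_{|u|>x}g(u)\,du,\quad V(x)=\int_{|u|\le x}u^2g(u)\,du,\quad
\zeta_n=\sqrt{2\log(n/q_n)},\quad b_n^2=q_n\frac{V(\zeta_n)}{\bar G(\zeta_n)}.
\]

\begin{theorem}\label{thm:free}
Let $q_n=o(n)$ be nondecreasing with $q_n/\log n\to\infty$.
\begin{enumerate}
\item[(i)] If $H$ is uniform on $[0,1]$, the posterior contracts at rate $s_n+b_n$, uniformly over $l_0[q_n;n]$.
\item[(ii)] There is $c>0$, depending only on $g$, such that for every probability measure $H$ on $[0,1]$ that does not depend on $n$,
\[
\limsup_{n\to\infty}\ \sup_{\theta_0\in l_0[q_n;n]}\bbE_{\theta_0}\Pi(\norm{\theta-\theta_0}>c\,b_n\mid y)=1 .
\]
\end{enumerate}
\end{theorem}

Since $s_n$ is the minimax rate, the best rate for a fixed hyperprior is $s_n+b_n$. For the standard Laplace slab,
\[
b_n^2\asymp q_n\exp\sqrt{2\log(n/q_n)}\gg s_n^2,
\]
so the dependence on $n$ cannot be removed. The same holds for every slab with finite variance, because then $x^2\bar G(x)\to0$. For the Cauchy slab $b_n\asymp s_n$, and the uniform hyperprior is minimax. A contrast between Laplace and Cauchy slabs was found in \cite{cm18} for the marginal maximum likelihood plug-in. Theorem \ref{thm:free} gives the exact rate for each slab and a lower bound for all fixed hyperpriors.

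\subsection{Dirichlet--Laplace priors with dependent coordinates}

The Dirichlet--Laplace prior of \cite{bppd12} is
\begin{equation}\label{eq:dl}
\theta_j\mid\phi,\tau\sim\DE(\phi_j\tau),\qquad\phi\sim\mathrm{Dir}(1/n,\dots,1/n),\qquad\tau\sim g .
\end{equation}
The contraction theorem of \cite{bppd15} takes the $g$ that makes the $\theta_j$ independent, and it bounds $\norm{\theta_0}$. Neither restriction is needed. For example, $g$ may be half-Cauchy.

\begin{theorem}\label{thm:dl}
Suppose that $g$ in \eqref{eq:dl} is nonincreasing and $\log g$ is Lipschitz on $[0,\infty)$. If $\log n\le q_n\le n^{1-\delta}$ for some $\delta>0$, the posterior contracts at rate $s_n$, uniformly over $l_0[q_n;n]$.
\end{theorem}

\section{Proofs of concentration results in Section \ref{sec:main}}

Write $P_0=\mathrm N_m(0,\mathrm I_m)$. Call a Borel set $B\subset\bbR^m$ \emph{increasing} if $x\in B$ and $z_k^*\ge x_k^*$ for all $k$ imply $z\in B$. Define \emph{decreasing} sets with the reverse inequalities. The uniformity in Theorem \ref{thm:main} comes from the next lemma, which says that the union of all small sets of these two kinds is still small.

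\begin{lemma}\label{lem:union}
For $t\ge\log(m+1)$ there is a set $\Omega$ with $P_0(\Omega)\ge1-e^{-t}$ that is disjoint from every increasing or decreasing set $B$ with $P_0(B)\le e^{-34t}$.
\end{lemma}

\begin{lemma}\label{lem:convex}
Let $F:\bbR^m\to\bbR$ be convex with $\int e^F\,dP_0=1$, and let $K=-\int F\,dP_0$. For $t\ge1/2$,
\[
P_0\big\{|F+K|>C(\sqrt{Kt}+t)\big\}\le e^{-t}.
\]
\end{lemma}

Both lemmas are proved in the Appendix.

A \emph{parking function} of length $m$ is a sequence $a\in\{1,\dots,m\}^m$ whose increasing rearrangement satisfies $a_{(k)}\le k$ for all $k$. There are $(m+1)^{m-1}\ge m^{m-1}$ of them \cite{kw66}. They allow us to compare independent variables with i.i.d.\ ones at the cost of a factor $m$.

\begin{lemma}\label{lem:park}
Let $\rho_1,\dots,\rho_m$ be stochastically ordered laws on $[0,\infty)$ with average $\bar\rho$, and put $T=m\chi^2(\bar\rho,\gamma_0)+\log(m+1)$. For every $v\in\bbR^m$,
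\[
\cK(v)\le\sum_{j=1}^m\KL(\rho_j,\gamma_{v_j})+C\big\{\sqrt{T\cK(v)}+T\big\}.
\]
\end{lemma}

\begin{proof}
Relabel so that $\rho_1$ is the largest law and $\rho_m$ the smallest, and let $\rho=\bigotimes_j\rho_j$. Let $B$ be increasing. If $a$ is a parking function, then $\rho_{a_{(k)}}$ dominates $\rho_k$ for each $k$, and hence $(\bigotimes_i\rho_{a_i})(B)\ge\rho(B)$. The measure $\bar\rho^{\otimes m}$ is the average of $\bigotimes_i\rho_{a_i}$ over all $m^m$ sequences $a$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:park}
\rho(B)\le m\,\bar\rho^{\otimes m}(B)\le m\{1+\chi^2(\bar\rho,\gamma_0)\}^{m/2}P_0(B)^{1/2}\le e^TP_0(B)^{1/2}.
\end{equation}
The function $F=\log\ell_v$ is convex, and its upper level sets are increasing. Write $K=\cK(v)$. By \eqref{eq:park} and Lemma \ref{lem:convex} with $t=2(T+u)$,
\[
\rho\big\{F+K>C(\sqrt{K(T+u)}+T+u)\big\}\le e^{-u},\qquad u>0 .
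\]
It follows that $\int F\,d\rho+K\le C(\sqrt{KT}+T)$.

On the other hand, permutation invariance gives
\[
\int e^{-F}\,d\Big(\bigotimes_j\gamma_{v_j}\Big)=\int\frac{\prod_jL_{v_j}(z_j)}{\ell_v(z)}\,P_0(dz)=1 .
\]
So $-\int F\,d\rho\le\sum_j\KL(\rho_j,\gamma_{v_j})$ by \eqref{eq:dv}. Adding the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For symmetric $\mu$, the function $F=\log\ell_\mu$ is finite and convex, and $\int e^F\,dP_0=1$. Since $\ell_\mu=\int\ell_v\,\mu(dv)$, it is a nondecreasing function of $(z_1^*,\dots,z_m^*)$. Apply Lemma \ref{lem:convex} with $34t$ in place of $t$. The set of upper deviations is increasing and the set of lower deviations is decreasing. Each has probability at most $e^{-34t}$, so neither meets the set $\Omega$ of Lemma \ref{lem:union}. This proves \eqref{eq:mainK} on $\Omega$, for all $\mu$ at once.

We next compare $\cK(v)$ with $\cD(v)$. Write $L^w=\sum_jw_jL_{v_j}$. As $L^w\ge e^{-\norm v^2/2}$, the objective in \eqref{eq:D} tends to $-\infty$ at the boundary of the simplex, and a maximizer $w$ exists. The objective is unchanged when $w$ is multiplied by a constant, so its full gradient vanishes at $w$. That is, $mw_j\bbE\{L_{v_j}(Z)/L^w(Z)\}=1$ for each $j$. Therefore
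\begin{equation}\label{eq:rho}
d\rho_j=\frac{mw_jL_{v_j}}{L^w}\,d\gamma_0
\end{equation}
are probability measures with average $\gamma_0$. Their likelihood ratios are monotone, so they are stochastically ordered in the same way as the $|v_j|$. Moreover,
\begin{equation}\label{eq:primal}
\sum_j\KL(\rho_j,\gamma_{v_j})=\sum_j\log(mw_j)-m\bbE\log L^w(Z)=\cD(v).
\end{equation}
The same first order conditions give
\[
\bbE\,\frac{\ell_v(z)}{\prod_iL^w(z_i)}=\prod_j\frac1{mw_j}.
\]
Taking logarithms and using Jensen's inequality, we find $\cD(v)\le\cK(v)$.

Lemma \ref{lem:park} applies to \eqref{eq:rho} with $T=\log(m+1)\le t$. It yields $\cK(v)\le\cD(v)+C\{\sqrt{t\cK(v)}+t\}$. Hence $\cK(v)\le2\cD(v)+Ct$, and so
\[
0\le\cK(v)-\cD(v)\le C\{\sqrt{t\cD(v)}+t\}.
\]
Now \eqref{eq:mainD} follows from \eqref{eq:mainK}. \qed

\subsection{Proof of Proposition \ref{prop:closed}}

We may assume $v=v^*\ne0$. Since $\ell_v\ge e^{-\norm v^2/2}$, we have $\cD(v)\le\cK(v)\le\norm v^2/2$.

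\textbf{Lower bound.} Equal weights in \eqref{eq:D} give
\[
\cD(v)\ge-m\bbE\log\bar L_v\ge2m\bbE(1-\bar L_v^{1/2})=mh^2(v).
\]
For the ordered laws \eqref{eq:rho} and $s>0$,
\[
j\int e^{sx}\rho_j(dx)\le\sum_{i\le j}\int e^{sx}\rho_i(dx)\le m\bbE e^{s|Z|}\le2me^{s^2/2}.
\]
Jensen's inequality with $s=\xi_j$ shows that the mean of $\rho_j$ is at most $\xi_j$. Apply \eqref{eq:dv} to $f(x)=-sx$ and use $\bbE e^{-s|v_j+Z|}\le e^{-sv_j+s^2/2}$. Optimizing over $s\ge0$ gives $\KL(\rho_j,\gamma_{v_j})\ge(v_j-\xi_j)_+^2/2$. By \eqref{eq:primal}, $D_0(v)\le3\cD(v)$.

\textbf{Upper bound.} Let $u_j=\min(v_j,\xi_j)$ and write $h^2=h^2(v)$. For each $r$, the set $\{x\ge0:\bar L_u(x)>r\}$ is a half-line, and $\gamma_{v_j}$ gives it at least as much mass as $\gamma_{u_j}$. Thus $\bbE(\bar L_u-r)_+\le\bbE(\bar L_v-r)_+$. Both variables have mean one, so they are in convex order and $h^2(u)\le h^2$.

Define $b>1$ by $\bar L_u(b)=4$. Now let $\rho_j$ be $\gamma_{u_j}$ conditioned on $[0,\max(b,u_j)]$, and let $e_j$ be the mass removed. These laws are stochastically ordered, and $e_j\le1/2+\Phi(-1)<2/3$. Since $x\le4(\sqrt x-1)^2$ for $x\ge4$,
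\[
\sum_je_j\le m\bbE\{\bar L_u1(\bar L_u>4)\}\le4mh^2 .
\]

Let $\tilde L=d\bar\rho/d\gamma_0$. On $[0,b]$ we have $\tilde L\le3\bar L_u\le12$. At a point $x>b$, only indices with $\xi_j\ge x$ contribute. There are at most $2me^{-x^2/2}$ of them and each contributes at most $3e^{x^2/2}/m$, so $\tilde L(x)\le6$. Also $\bbE|\tilde L-\bar L_u|\le2m^{-1}\sum_je_j\le8h^2$. Consequently
\[
\chi^2(\bar\rho,\gamma_0)\le C\,\bbE(\tilde L^{1/2}-1)^2\le C\{\bbE|\tilde L-\bar L_u|+h^2(u)\}\le Ch^2 .
\]

Finally, let $E_j=\{|u_j+Z|\le\max(b,u_j)\}$, so that $|\bbE(Z\mid E_j)|\le3\sqrt{e_j}$. Taking absolute values cannot increase relative entropy, and hence
\[
\KL(\rho_j,\gamma_{v_j})\le-\log(1-e_j)+\tfrac12(v_j-u_j)^2-(v_j-u_j)\bbE(Z\mid E_j)\le(v_j-u_j)^2+8e_j .
\]
Lemma \ref{lem:park} now gives $\cD(v)\le\cK(v)\le C\{D_0(v)+\log(m+1)\}$. \qed

\subsection{Proof of Theorem \ref{thm:post} and Corollary \ref{cor:crit}}

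Write $\cD=\cD(\theta_{S^c})$ and $W=\log\ell_{\theta_{S^c}}(z)+\cD$, and let $\bbE^*$ denote expectation under $\Pi^*$. By \eqref{eq:bayes}, $\Pi(A\mid y)=\bbE^*(1_Ae^W)/\bbE^*e^W$. Since $m+1\le n$, Theorem \ref{thm:main} applies. On its event, $|W|\le\varepsilon\cD+Ct/\varepsilon$ for all $\varepsilon\in(0,1/2]$.

Two applications of H\"older's inequality give
\[
\bbE^*(1_Ae^{\varepsilon\cD})\le\Pi^*(A)^{1-2\varepsilon}e^{2\varepsilon\Delta},\qquad
\bbE^*(1_Ae^{-\varepsilon\cD})\ge\Pi^*(A)^{1+2\varepsilon}e^{-2\varepsilon\Delta}.
\]
Use these for $A$ and for $\bbR^n$. With $I=-\log\Pi^*(A)$ and $J=-\log\Pi(A\mid y)$, we obtain
\[
|J-I|\le2\varepsilon I+4\varepsilon\Delta+Ct/\varepsilon .
\]
The choice $2\varepsilon=\sqrt{t/(t+\Delta+I)}$ proves the theorem.

For $t=\log n\le\omega_n$, the bound implies $|J-I|\le C(\sqrt{I\omega_n}+\omega_n)$, which gives (iii). It also shows that $I\ge C_1\omega_n$ implies $J\ge\log n$ when $C_1$ is large. Applying this to $A_n$ gives (i), and applying it to $A_n^c$ gives (ii). \qed

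\subsection{Proof of Theorem \ref{thm:iff}}

With probability tending to one, $\norm{\epsilon_S}\le s_n$ and \eqref{eq:mainD} holds with $t=s_n^2$. By Proposition \ref{prop:closed}, the integrand in \eqref{eq:bayes} then lies between $e^{-CR(\theta)-Cs_n^2}$ and $e^{-cR(\theta)+Cs_n^2}$. The same proposition gives $R(\theta)\le\frac32\norm{\theta-\theta_0}^2$. So by \eqref{eq:conc}, the denominator lies between $e^{-Cs_n^2}$ and $e^{Cs_n^2}$, where $C$ now depends on $C_0$.

Let $p_n(K,M)$ be the prior probability in (a). On this event, for all $K$ and $M$,
\begin{equation}\label{eq:two}
e^{-C(K+1)s_n^2}p_n(K,M)\le\Pi(\norm{\theta-\theta_0}>Ms_n\mid y)\le e^{Cs_n^2}\big\{p_n(K,M)+e^{-cKs_n^2}\big\}.
\end{equation}
The upper bound shows that (a) implies (b). The change of prior in (c) alters posterior probabilities by factors $e^{O(s_n^2)}$, so (b) implies (c).

If (a) fails for some $K$, there are a subsequence and $M_n\to\infty$ along which $p_n(K,M_n)>e^{-Ks_n^2}$. By \eqref{eq:two}, the set $\{\norm{\theta-\theta_0}>M_ns_n\}$ has posterior mass at least $e^{-K's_n^2}$ for a constant $K'$. Multiply $\Pi$ by $e^{(K'+1)s_n^2}$ on this set and normalize. Under the resulting prior, the posterior mass of the set tends to one along the subsequence, so (c) fails. \qed

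\section{Proofs of the results in Section \ref{sec:app}}

Constants may now depend on $g$, and $\lambda>0$ is a Lipschitz constant of $\log g$. We take $n$ large throughout.

\subsection{Proof of Theorem \ref{thm:free}}

The Lipschitz condition gives, for $x\ge1$,
\[
e^{-\lambda x}\lesssim g(x)\lesssim\bar G(x),\qquad 1+x^2g(x)\lesssim V(x).
\]
It also shows that a bounded shift of $x$ changes $\bar G$ and $V$ by bounded factors, and that
\[
f_k(x):=\int u^kg(u)\varphi(x-u)\,du\asymp(1+x^k)g(x),\qquad x\in\bbR,\quad k=0,2,4.
\]
The function $L=f_0/\varphi=\int L_u\,g(u)\,du$ increases in $|x|$.

Put $\pi_n=q/\{n\bar G(\zeta_n)\}$. As $q/n=e^{-\zeta_n^2/2}$, we have $q/n\le\pi_n=o\{\bar G(\zeta_n)\}$. Define $x_n>0$ by $\pi_nL(x_n)=1$. For fixed $h$,
\[
\pi_nL(\zeta_n+h)\asymp e^{h\zeta_n}g(\zeta_n)/\bar G(\zeta_n).
\]
This tends to zero for $h=-1$ and to infinity for $h=\lambda+1$. Thus $x_n=\zeta_n+O(1)$.

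\textbf{The likelihood of $\pi$.} Let $\ell_\pi=\prod_{j\notin S}\{1-\pi+\pi L(y_j)\}$ and $\kappa(\pi)=-\bbE\log\{1-\pi+\pi L(Z)\}$. We have $\bbE L=1$, and $x-\log(1+x)\asymp\min(x^2,|x|)$ for $x\ge-1/2$. Therefore
\[
\kappa(\pi_n)\asymp\bbE\min\{\pi_n^2(L-1)^2,\ \pi_n|L-1|\}.
\]
The region $|Z|>x_n$ contributes a term of exact order $\pi_n\bar G(x_n)\asymp q/n$. For $|x|=x_n-h$ with $0\le h\le x_n$, we have $\pi_nL(x)\lesssim e^{(\lambda-x_n/2)h}$ and $f_0(x)\lesssim g(x_n)e^{\lambda h}$. The remaining region thus contributes at most
\[
\pi_n^2+\pi_n^2\int_{|x|\le x_n}Lf_0\lesssim\pi_n^2+\pi_ng(x_n)\lesssim q/n .
\]
So $m\kappa(\pi_n)\asymp q$. The function $\kappa$ is convex and nonnegative, with $\kappa(0)=0$. Hence \eqref{eq:mainK} with $t=q$ gives, with probability at least $1-e^{-q}$,
\begin{equation}\label{eq:lpi}
\ell_\pi\ge e^{-Cq}\quad(0\le\pi\le\pi_n),\qquad\quad\ell_\pi\le e^{Cq-cq\pi/\pi_n}\quad(0\le\pi\le1).
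\end{equation}

\textbf{The null coordinates.} Fix $\alpha>0$. Draw the data, and then draw $\theta$ from its posterior given $\pi=\alpha\pi_n$. The $\theta_j$, $j\notin S$, are i.i.d., with
\[
\bbE\theta_j^k=\int\frac{\pi f_k(x)}{1-\pi+\pi L(x)}\,dx,\qquad k=2,4.
\]
On $|x|\le x_n$ the denominator is of order one. On $|x|>x_n$ the integrand is at most $f_k/L\lesssim x^k\varphi(x)$, and this part of the integral is $\lesssim x_n^k\varphi(x_n)\asymp\pi_nx_n^kg(x_n)$. Hence, with constants depending on $\alpha$,
\[
m\bbE\theta_j^2\asymp b_n^2,\qquad m\bbE\theta_j^4\lesssim\zeta_n^2b_n^2=o(b_n^4),
\]
where we used $b_n^2\gtrsim q\gg\log n$. Chebyshev's inequality gives
\begin{equation}\label{eq:spread}
\bbP\big(c_\alpha b_n<\norm{\theta_{S^c}}\le C_\alpha b_n\big)\to1 .
\end{equation}
Given the data, $\norm{\theta_{S^c}}$ is stochastically increasing in $\pi$, because $\pi$ affects only the inclusion probabilities.

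\textbf{Proof of (i).} For $\pi\ge\pi_n\ge\pi'\ge\pi_n/2$, we have $(1-\pi+\pi L)/(1-\pi'+\pi'L)\le2\pi/\pi_n$. On the event \eqref{eq:lpi}, whatever the value of $y_S$,
\[
\Pi(\pi>\alpha\pi_n\mid y)\le e^{Cq}\int_\alpha^\infty(2x)^qe^{-cqx}\,dx .
\]
This tends to zero for a large constant $\alpha$. By \eqref{eq:spread} and monotonicity, $\norm{\theta_{S^c}}\lesssim b_n$ with expected posterior probability tending to one.

For the signal coordinates, note that
\[
\varphi(x)e^{x^2/4}+\int\varphi(x-u)e^{(x-u)^2/4}g(u)\,du\lesssim f_0(x).
\]
Restricting the posterior denominator to $\pi\in[\pi_n/2,\pi_n]$, we get
\[
\int e^{\norm{\theta_S-y_S}^2/4}\,\Pi(d\theta\mid y)\le\frac{e^{Cq}\prod_{j\in S}f_0(y_j)}{(\pi_n/2)^{q+1}e^{-Cq}\prod_{j\in S}f_0(y_j)}\le e^{Cs_n^2}.
\]
Markov's inequality and $\bbP(\norm{\epsilon_S}\le s_n)\to1$ complete the proof of (i).

\textbf{Proof of (ii).} The case $H=\delta_0$ is trivial. Otherwise, let all entries of $\theta_{0S}$ tend to infinity with $n$ fixed. By dominated convergence, the posterior of $\pi$ converges in total variation to $\tilde H_n(d\pi)\propto\pi^q\ell_\pi H(d\pi)$. By \eqref{eq:spread} and monotonicity, it suffices to find $\alpha>0$, depending only on $g$, such that $\tilde H_n([0,\alpha\pi_n])\to0$ in probability along a subsequence. This is immediate if $H$ vanishes on some interval $(0,x]$, so suppose that it does not.

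We claim that
\begin{equation}\label{eq:io}
H((\pi_n/2,\pi_n])\ge e^{-q_n}H((0,\pi_n])\quad\text{for infinitely many }n .
\end{equation}
The logarithmic derivative of $e^{-x^2/2}/\bar G(x)$ lies in $[-x,-x+\lambda]$, and $\zeta_{n+1}^2\le\zeta_n^2+2/n$. So $\pi_{n+1}\ge\pi_n/2$ for large $n$. As $\pi_n\to0$, there are arbitrarily large $N$ with $\pi_N=\max_{n\ge N}\pi_n$. For such $N$, the intervals $(\pi_n/2,\pi_n]$, $n\ge N$, cover $(0,\pi_N]$. If \eqref{eq:io} were false, we would have
\[
H((0,\pi_N])\le H((0,\pi_N])\sum_{n\ge N}e^{-q_n},
\]
which is impossible for large $N$. This proves the claim.

Along the subsequence \eqref{eq:io}, the bounds \eqref{eq:lpi} give $\tilde H_n([0,\alpha\pi_n])\le(2\alpha)^qe^{Cq}$. This tends to zero for small $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:dl}}

Let $a=1/n$ and $\eta(dT)=aT^{a-1}dT$ on $(0,\infty)$. The joint law of the scales $T_j=\phi_j\tau$ is proportional to $g(\sum_jT_j)\prod_j\eta(dT_j)$. Define
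\[
\Pi_S=\int g\Big(\sum_{j\in S}T_j\Big)\bigotimes_{j\in S}\DE(T_j)\prod_{j\in S}\eta(dT_j),\qquad
\nu_\beta=\int\DE(T)e^{-\beta T}\eta(dT).
\]
Since $g(x)e^{-\lambda x'}\le g(x+x')\le g(x)$, a multiple of $\Pi$ lies between $\Pi_S\otimes\nu_\lambda^{\otimes m}$ and $\Pi_S\otimes\nu_0^{\otimes m}$.

We begin with the null coordinates. From $\ell_v\ge e^{-\norm v^2/2}$,
\[
\int\ell_v\,d\nu_\lambda^{\otimes m}\ge\Big\{\int_0^1(1-T^2-\lambda T)\,\eta(dT)\Big\}^m\ge\{1-a(1+\lambda)\}^m\ge c .
\]
Put $\xi=\sqrt{2\log(2n)}$. By Theorem \ref{thm:main} and Proposition \ref{prop:closed}, with probability at least $1-1/n$,
\[
\ell_v\le n^C\exp\Big\{-\sum_j(|v_j|-\xi)_+^2/6\Big\}\quad\text{for all }v.
\]
The measure $\nu_0$ has density $\frac a2\Gamma(1-a)|x|^{a-1}$. Splitting the integral at $|x|=2\xi$ gives
\[
\int e^{x^2/\xi^2-(|x|-\xi)_+^2/6}\,\nu_0(dx)\le(2\xi)^a(1+Ca).
\]
Hence $\int e^{\norm v^2/\xi^2}\ell_v\,d\nu_0^{\otimes m}\le n^C$.

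For the signal coordinates, let $k_\beta(x,T)$ be the expectation of $e^{-\beta(x-u)^2}$ under $u\sim\DE(T)$. For $T\ge1$, both $k_{1/4}$ and $k_{1/2}$ are of order $e^{-|x|/T}/T$. For $T<1$ and $T'\in[2,3]$,
\[
k_{1/4}(x,T)\lesssim e^{-|x|/2}\lesssim k_{1/2}(x,T').
\]
Since $\eta((0,1))=1$ and $\eta([2,3])\ge a/3$, for every $x$ and every $\sigma\ge0$,
\[
\int k_{1/4}(x,T)g(\sigma+T)\,\eta(dT)\le Cn\int k_{1/2}(x,T)g(\sigma+T)\,\eta(dT).
\]
Applying this one coordinate at a time gives
\[
\int e^{-\norm{y_S-\theta_S}^2/4}\,d\Pi_S\le(Cn)^q\int e^{-\norm{y_S-\theta_S}^2/2}\,d\Pi_S .
\]

Inserting these bounds in \eqref{eq:bayes}, we obtain
\[
\int e^{\norm{\theta_{S^c}}^2/\xi^2}\,\Pi(d\theta\mid y)\le n^C,\qquad
\int e^{\norm{\theta_S-y_S}^2/4}\,\Pi(d\theta\mid y)\le n^C(Cn)^q .
\]
We have $q\ge\log n$, $q\log n\le s_n^2/\delta$ and $\bbP(\norm{\epsilon_S}\le s_n)\to1$. Markov's inequality proves the theorem. \qed

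\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:union}}

For $p\in(0,1)^m$, let $0=p_{(0)}<p_{(1)}\le\dots\le p_{(m)}$ be the order statistics. Let $0<\delta_1\le\dots\le\delta_m$ be the increments of the greatest convex minorant of $k\mapsto p_{(k)}$ on $\{0,\dots,m\}$. Put
\[
d_k=m\delta_k,\qquad\Lambda(p)=-\sum_{k=1}^m\log d_k,
\]
and note that $\sum_kd_k\le m$. Let $U$ be uniform on $(0,1)^m$. We shall prove
\begin{align}
\bbE e^{\Lambda(U)/2}&\le2(m+1),\label{eq:A1}\\
\bbP(U_{(k)}\le p_{(k)}\text{ for all }k)&\ge m^{-2}e^{-4\Lambda(p)}.\label{eq:A2}
\end{align}

These imply the lemma. Let $p_j(z)=2\Phi(-|z_j|)$, and let $\Omega$ consist of the $z$ with non-zero coordinates for which $\Lambda(p(z))$ and $\Lambda(1-p(z))$ are both at most $8t$. By \eqref{eq:A1}, $P_0(\Omega^c)\le4(m+1)e^{-4t}\le e^{-t}$. If an increasing set $B$ contains a point of $\Omega$, then \eqref{eq:A2} gives $P_0(B)\ge m^{-2}e^{-32t}>e^{-34t}$. For decreasing sets, use $1-p(z)$.

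\textbf{Proof of \eqref{eq:A1}.} We use the Bohnenblust--Spitzer lemma \cite{spitzer56,steele02}. It concerns a walk with $m$ exchangeable increments whose averages over distinct subsets are almost surely distinct. Record the length and the total increment of each face of its convex minorant. The lemma states that this unordered collection of pairs has the same law as the lengths and sums of increments over the cycles of an independent uniform permutation.

Apply this to the spacings $U_{(k)}-U_{(k-1)}$. Given cycle lengths $k_1,\dots,k_r$, the cycle sums $W_1,\dots,W_r$ are the first $r$ coordinates of a $\mathrm{Dir}(k_1,\dots,k_r,1)$ vector. With $a_k=k^{k/2}\Gamma(k/2)/\Gamma(k)$, the conditional expectation of $e^{\Lambda/2}$ is
\[
\bbE\prod_{i=1}^r\Big(\frac{k_i}{mW_i}\Big)^{k_i/2}=\frac{\Gamma(m+1)}{m^{m/2}\Gamma(m/2+1)}\prod_{i=1}^ra_{k_i}=\frac2{a_m}\prod_{i=1}^ra_{k_i}.
\]
The remainder in Stirling's formula for $\log\Gamma(x)$ lies in $(0,1/(12x))$, which gives $1\le a_k(2/e)^{k/2}\le2$. The last display is therefore at most $2^{r+1}$. The number of cycles of a uniform permutation satisfies $\bbE2^r=m+1$, and \eqref{eq:A1} follows.

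\textbf{Proof of \eqref{eq:A2}.} Lay out consecutive cells of lengths $\delta_1,\dots,\delta_m$, starting at zero. The right endpoint of cell $k$ is at most $p_{(k)}$. Let $r=\#\{k:d_k<1/4\}$ and $N=m-r$. The event in \eqref{eq:A2} occurs if each of the first $r$ cells receives one point and the other points fall into the last $N$ cells according to a parking function. Its probability is thus at least
\[
\frac{m!}{N!\,m^m}\prod_{k\le r}d_k\ \sum_a\prod_{i=1}^Nd_{r+a_i},
\]
where $a$ ranges over parking functions of length $N$. The sum equals one if $N=0$. For $N\ge1$, the Cauchy--Schwarz inequality gives
\[
\sum_a\prod_id_{r+a_i}\ge\frac{N^{2N-2}}{(\sum_{k>r}1/d_k)^N}\ge N^{N-2}\exp\Big\{-\sum_{k>r}(1/d_k-1)\Big\}.
\]
Also $m!/m^m\ge e^{-r}N!/N^N$. So the probability is at least $m^{-2}\exp\{-\sum_kf(d_k)\}$, where $f(d)=1-\log d$ for $d<1/4$ and $f(d)=1/d-1$ otherwise.

It remains to check that
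\[
f(d)\le-4\log d+3(d-1).
\]
For $d<1/4$ this holds because $3\log4>4$. For $d\ge1/4$, the right side minus the left is positive at $1/4$, vanishes at $1$, and has derivative $(3d-1)(d-1)/d^2$, so it is nonnegative. Summing over $k$ gives $\sum_kf(d_k)\le4\Lambda(p)$. \qed

\subsection*{Proof of Lemma \ref{lem:convex}}

Ehrhard's inequality \cite{ehr83} states that for convex sets $A,B$ and $s\in[0,1]$,
\[
\Phi^{-1}\{P_0(sA+(1-s)B)\}\ge s\,\Phi^{-1}\{P_0(A)\}+(1-s)\,\Phi^{-1}\{P_0(B)\}.
\]
Let $Q(a)=\inf\{x:P_0(F\le x)\ge\Phi(a)\}$, so that $F$ has the law of $Q(Z)$. Applied to the sublevel sets of $F$, the inequality shows that the nondecreasing function $Q$ is convex.

Since $\bbE e^{Q(Z)}=1$, we have $Q(b)\le-\log\Phi(-b)\le b^2+2$ for $b\ge0$. Put $M=2-Q(0)>0$. For $a\ge0$ and $b=a+\sqrt M$, convexity gives
\[
0\le Q(0)-Q(-a)\le Q(a)-Q(0)\le\frac ab(b^2+M)\le a^2+2a\sqrt M .
\]
Taking expectations yields $|K+Q(0)|\le1+2\sqrt M$. Thus $M\le K+3+2\sqrt M$, and so $\sqrt M\le3+\sqrt K$; here $K\ge0$ by Jensen's inequality. It follows that
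\[
|Q(a)+K|\le a^2+1+2(|a|+1)(3+\sqrt K),\qquad a\in\bbR .
\]
The bound $\bbP(|Z|>\sqrt{2t})\le e^{-t}$ completes the proof. \qed

\end{document}
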